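\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{Optimal Reconstruction Robustness\\ for Composed Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large can the privacy budget of an iterative algorithm be before an informed adversary can reconstruct a training record? Balle, Cherubin and Hayes proved that $(\alpha,\epsilon)$-R\'enyi differential privacy limits the success probability to $(\kappa e^{\epsilon})^{1-1/\alpha}$, where $\kappa$ is the success probability of blind guessing. We strengthen this theorem for adaptive compositions of arbitrary private steps. Our bound is strictly smaller for any number of steps, and it has the optimal exponent for every order and every per-step budget. For zero-concentrated privacy with total budget $\rho$ spent in small steps, the threshold for reconstruction moves from $\rho=\log(1/\kappa)$ to $\rho=2\log(1/\kappa)$. With $T$ equal steps, the worst-case success probability converges to $\Phi(\Phi^{-1}(\kappa)+\sqrt{\rho})$ at the sharp rate $T^{-1/2}$. Hypothesis testing bounds give $\sqrt{2\rho}$ in place of $\sqrt\rho$, and no analysis of the end-to-end privacy guarantee alone can recover the difference.
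\end{abstract}

\begin{IEEEkeywords}
reconstruction attacks, differential privacy, composition, R\'enyi divergence
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) can prevent the reconstruction of a training record even at budgets far too large to hide its membership. Balle, Cherubin and Hayes \cite{bch} proved this for an adversary who knows all the other records. If blind guessing succeeds with probability at most $\kappa$, their main theorem and its corollary bound the success of any attack by
\begin{equation}\label{eq:old}
(\kappa e^{\epsilon})^{\frac{\alpha-1}{\alpha}}
\qquad\text{and}\qquad
e^{-(\sqrt{\log(1/\kappa)}-\sqrt\rho)^2}.
\end{equation}
The first bound holds under $(\alpha,\epsilon)$-R\'enyi DP (RDP). The second holds under $\rho$-zero-concentrated DP (zCDP) with $\rho<\log(1/\kappa)$.

Later work sharpened \eqref{eq:old} to $1-f(\kappa)$, where $f$ is the trade-off function of the mechanism \cite{hayes,kaissis,kulynych}. This is tight when neighboring datasets differ by adding or removing a record \cite{che}. For Gaussian mechanisms with total zCDP budget $\rho$ it equals $G_{2\rho}(\kappa)$, where
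\[
G_s(\kappa)=\Phi\big(\Phi^{-1}(\kappa)+\sqrt s\big)
\]
and $\Phi$ is the standard normal distribution function.

These results are applied to an iterative algorithm by composing its steps into one privacy guarantee and then converting that guarantee. We show that under replace-one adjacency, the setting of \cite{bch}, this wastes about half of the budget. Replacing a record $z'$ by $z$ produces evidence for $z$ and evidence against $z'$, and the budget pays for both. An adversary facing many candidates must lift the true one above the whole crowd, so evidence against a single rival is of little use. One large step can spend nearly everything on the first kind of evidence. A small zCDP step must spend almost equally on the two.

\subsection{Overview of Contributions and Paper Outline}

Section~\ref{sec:model} gives the threat model and explains why end-to-end guarantees are insufficient.

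Our first contribution is a reconstruction bound for compositions of RDP steps (Section~\ref{sec:rdp}). It contains the theorem of \cite{bch} and strictly improves it. We prove that its exponent in the number of steps is optimal for every $\alpha$ and $\epsilon$.

Our second contribution concerns zCDP steps (Section~\ref{sec:zcdp}). Up to a correction that vanishes with the step size, we replace $\rho$ by $\rho/2$ both in \eqref{eq:old} and in the hypothesis testing bound. Matching constructions identify the limit and the rate of convergence.

Finally, Section~\ref{sec:priors} finds the exact small-step threshold for the uniform and Gaussian priors studied in \cite{bch}. Proofs of the numbered results are in the appendix.

\section{Reconstruction from Composed Mechanisms}\label{sec:model}

\subsection{Threat Model}

Datasets lie in $\Zset^n$, and neighbors differ by the replacement of one record. For equivalent (mutually absolutely continuous) distributions $P,Q$ and real $b$, write
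\[
m_b(P,Q)=\E_Q\big[(dP/dQ)^b\big].
\]
For $\alpha>1$, a mechanism is $(\alpha,\epsilon)$-RDP if its output laws on any two neighbors are equivalent and satisfy $m_\alpha\le e^{(\alpha-1)\epsilon}$ \cite{mironov}. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$ \cite{bun}.

The adversary knows $n-1$ records $D_-$ and the prior $\pi$ of the remaining record $Z$. Error is measured by a function $\ell$ on $\Zset\times\Zset$.

\begin{definition}[\cite{bch}]
A mechanism $M$ is $(\eta,\gamma)$-\emph{reconstruction robust} (ReRo) for $\pi$ and $\ell$ if, for every $D_-$ and every attack $R$,
\[
\mathbb{P}\big[\ell\big(Z,R(M(D_-\cup\{Z\}))\big)\le\eta\big]\le\gamma .
\]
The \emph{baseline} is $\sup_{\hat z}\mathbb{P}[\ell(Z,\hat z)\le\eta]$.
\end{definition}

Throughout, $\pi,\ell,\eta$ are arbitrary and $\kappa\in(0,1)$ is an upper bound on the baseline.

\begin{definition}
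A \emph{composition} of $T$ steps generates a transcript $Y=(Y_1,\dots,Y_T)$, where the law of $Y_t$ depends on the dataset and on the history $Y_{<t}$. It releases any post-processing of $Y$. Step $t$ satisfies a privacy guarantee if it does so for every fixed history.
\end{definition}

Step budgets are positive and fixed in advance. Output spaces are standard Borel, and all maps and kernels are measurable. Every mechanism is a composition with $T=1$.

\subsection{Relation to End-to-End Guarantees}\label{sec:e2e}

Consider exact reconstruction under the uniform prior $U$ on $N=1/\kappa$ points. Randomized response with parameter $\epsilon\ge\log N$ reveals the target with probability above $1/2$. It is $\epsilon$-zCDP and $(\alpha,\epsilon)$-RDP for all $\alpha$. So the threshold $\log(1/\kappa)$ in \eqref{eq:old} cannot be moved using only the total budget.

Knowing the whole trade-off function does not suffice either. Adapting a construction of \cite{che}, let $U_z$ put mass $G_{2\rho}(\kappa)$ on $z$ and spread the rest evenly, and release a sample from $(U+U_z)/2$. By thresholding, $(U_z,U)$ is a post-processing of the pair $(\cN(\sqrt{2\rho},1),\cN(0,1))$. By symmetry so is $(U,U_{z'})$, and hence so is the average of these two pairs. The mechanism is therefore at least as private as the $\rho$-zCDP Gaussian mechanism against every test. Yet it reveals the target with probability at least $G_{2\rho}(\kappa)/2$, which exceeds $G_\rho(\kappa)$ by an unbounded factor as $\kappa\to0$.

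\section{Formal Guarantees Under Composition}

\subsection{From RDP Steps to ReRo}\label{sec:rdp}

We charge each step a cost defined through Bernoulli distributions. For $1<a\le\alpha$, let
\begin{equation}\label{eq:r}
r_a(\alpha,\epsilon)=\frac{a}{a-1}\log\,
\sup\Big\{\E\big[m_a^{1/a}\big]\;:\;\E[m_\alpha m_{1-\alpha}]\le e^{(\alpha-1)\epsilon}\Big\}.
\end{equation}
Here $m_b=m_b(\Ber(p),\Ber(q))$, and the supremum is over finitely supported random pairs $(p,q)\in(0,1)^2$. There is one linear constraint, so two support points suffice.

\begin{theorem}\label{thm:main}
Suppose step $t$ of a composition is $(\alpha,\epsilon_t)$-RDP for each $t$. Then for every $a\in(1,\alpha]$ the composition is $(\eta,\gamma)$-ReRo with
\[
\gamma=\Big(\kappa\cdot\exp\sum_{t=1}^T r_a(\alpha,\epsilon_t)\Big)^{\frac{a-1}{a}} .
\]
\end{theorem}

The cost admits a closed-form bound.

\begin{proposition}\label{prop:closed}
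Let $\tau=\frac{\alpha-a}{2\alpha-1}$. Then $0\le r_a(\alpha,\epsilon)\le\epsilon$ and
\[
r_a(\alpha,\epsilon)\le\frac1{a-1}\log\Big(1+\frac{a(a-1)}{\alpha(\alpha-1)}\,
\tau^\tau(1-\tau)^{1-\tau}\big(e^{(\alpha-1)\epsilon}-1\big)\Big).
\]
\end{proposition}

Taking $a=\alpha$ recovers the theorem of \cite{bch} with $\epsilon=\sum_t\epsilon_t$. A smaller order always does strictly better than that theorem, even when $T=1$. Indeed, as $\tau\downarrow0$ the closed form is $\epsilon-\Theta(\tau\log(1/\tau))$, while $(a-1)/a$ changes only by $O(\tau)$.

For example, take $\kappa=2^{-128}$ and $10^4$ steps, each $(2,0.01)$-RDP. The first bound in \eqref{eq:old} exceeds one, while $a=1.4$ gives $\gamma<2\cdot10^{-6}$.

The next result shows that \eqref{eq:r} is the right cost. Let $\Gamma_T^{\alpha,\epsilon}(\kappa)$ be the supremum of the success probability over all compositions of $T$ steps that are each $(\alpha,\epsilon)$-RDP, all attacks, and all $\Zset,\pi,\ell,\eta$ with baseline at most $\kappa$.

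\begin{theorem}\label{thm:exponent}
For all $\alpha>1$, $\epsilon>0$ and $c>0$,
\[
\lim_{T\to\infty}-\frac1T\log\Gamma_T^{\alpha,\epsilon}(e^{-cT})
=\sup_{1<a\le\alpha}\frac{a-1}{a}\big(c-r_a(\alpha,\epsilon)\big).
\]
\end{theorem}

In particular, for every $c\ge\epsilon$ the first bound in \eqref{eq:old} is loose by a factor exponential in $T$.

\subsection{From zCDP Steps to ReRo}\label{sec:zcdp}

Now suppose step $t$ is $\rho_t$-zCDP. Write $\rho=\sum_t\rho_t$ and $\rho_*=\max_t\rho_t$.

\begin{theorem}\label{thm:zcdp}
For every $a>1$ the composition is $(\eta,\gamma)$-ReRo with
\[
\gamma=\Big(\kappa\cdot\exp\Big(\frac{a\rho}{2}\,e^{\frac54(a-\frac12)\sqrt{\rho_*}}\Big)\Big)^{\frac{a-1}{a}} .
\]
\end{theorem}

Let $L=\log(1/\kappa)$. For $T$ equal steps and $\rho<2L$, the choice $a=\sqrt{2L/\rho}$ gives
\[
\gamma\le\exp\Big(-\big(\sqrt L-\sqrt{\rho/2}\big)\big(\sqrt L-e^{2\sqrt{L/T}}\sqrt{\rho/2}\big)\Big).
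\]
As $T$ grows, this becomes the second bound in \eqref{eq:old} with half the budget. For $\kappa=2^{-128}$, $\rho=90$ and $T=10^4$, the bound \eqref{eq:old} does not apply and $G_{2\rho}(\kappa)>1/2$. Theorem~\ref{thm:zcdp} with $a=4/3$ gives $\gamma<0.004$.

The budget is also halved in the hypothesis testing bound.

\begin{theorem}\label{thm:clt}
There is a universal constant $C$ such that the composition is $(\eta,\gamma)$-ReRo with
\[
\gamma=\Phi\big(\Phi^{-1}(\kappa)+\sqrt\rho\big)+C\sqrt{\rho_*(1+\rho)} .
\]
\end{theorem}

The leading term and the dependence on $\rho_*$ are both optimal. Define $\Gamma_T^\rho(\kappa)$ like $\Gamma_T^{\alpha,\epsilon}(\kappa)$, but for steps that are each $(\rho/T)$-zCDP.

\begin{theorem}\label{thm:sharp}
Fix $\rho>0$ and $\kappa\in(0,1)$. Then $\Gamma_T^\rho(\kappa)\ge G_\rho(\kappa)$ for every $T$, and $\Gamma_T^\rho(\kappa)\to G_\rho(\kappa)$. If $\kappa\ne\Phi(-\sqrt\rho/2)$, then
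\[
\Gamma_T^\rho(\kappa)-G_\rho(\kappa)=\Theta(T^{-1/2}).
\]
\end{theorem}

\subsection{ReRo Against High-Dimensional Priors}\label{sec:priors}

For uniform and Gaussian priors in dimension $d$, \cite{bch} shows that $\rho=o(d)$ prevents reconstruction. Cairney-Leeming, Bombari and Mondelli \cite{cairney} locate a transition at $\rho\asymp d$. For the Gaussian prior they bound the relative root mean squared error below by $e^{-\rho/d}$. For small steps, the correct error level is $e^{-\rho/(2d)}$.

\begin{proposition}\label{prop:priors}
Let $\pi$ be uniform on the unit ball of $\mathbb{R}^d$ or equal to $\cN(0,I_d/d)$, and let $\ell$ be Euclidean distance. Fix $\eta\in(0,1)$ and $c,\rho_0>0$, and let $\rho=cd$.
\begin{enumerate}
\item If $c\,e^{5\sqrt{\rho_0}/8}<2\log(1/\eta)$, every composition with $\rho_*\le\rho_0$ is $(\eta,e^{-\Omega(d)})$-ReRo.
\item If $c>2\log(1/\eta)$, then for every division of $\rho$ into steps, some composition admits an attack that succeeds with probability $1-o(1)$.
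\end{enumerate}
\end{proposition}

\subsection{When Do These Bounds Help?}

The bounds use only the per-step parameters that a privacy accountant already records. They allow arbitrary noise, adaptivity and release of all intermediate outputs.

The gain is specific to replace-one guarantees. A mechanism may also have a much stronger add/remove guarantee, and then that guarantee should be used. For instance, full-batch gradient descent with norm clipping and Gaussian noise has add/remove budget $\rho/4$, and the bound of \cite{hayes} is better for it. Our lower bounds concern the worst case over all steps with the stated guarantees.

\subsection{Further Related Work}

\paragraph{Information and reconstruction}
Guo et al.\ \cite{guo} apply Fano's inequality to discrete records. Mutual information is converted into bounds on expected error in \cite{cairney} and, for DP-SGD, in \cite{bourne}. The central limit theorem of Dong, Roth and Su \cite{dong} describes the trade-off between two fixed neighbors under composition. Theorem~\ref{thm:clt} is a counterpart for arbitrarily many candidates, and it has a different constant.

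\paragraph{Techniques}
For Gaussian noise, the factor two reflects Jung's theorem that a Euclidean set of diameter $\Delta$ has radius at most $\Delta/\sqrt2$. Lemmas~\ref{lem:split} and~\ref{lem:step} provide a substitute for arbitrary mechanisms. At order one they correspond to the known splitting of average pairwise KL divergence into mutual information and the lautum information of \cite{palomar}.

Lemma~\ref{lem:chain} combines the H\"older step of \cite{esposito,bch} with the feedback version of Arimoto's converse \cite{polyanskiy}. Lemma~\ref{lem:two} is a Chebyshev system argument in the style of \cite{karlin}. Our lower bounds use unary encoding \cite{rappor} and the method of Dueck and K\"orner \cite{dueck}. Theorem~\ref{thm:clt} uses Lindeberg's replacement method, with the idea that overestimating variance is safe for convex payoffs \cite{elkaroui}.

\section{Conclusions}

The privacy guarantees of individual steps say more about reconstruction than their composition does. We found the optimal exponent for RDP steps of any size, and the exact limiting risk for small zCDP steps. We did not determine the exact risk for a fixed number of steps. For zCDP steps of a fixed size $\rho_0$, we locate the threshold only to within a factor $e^{5\sqrt{\rho_0}/8}$.

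\begin{thebibliography}{99}
\bibitem{bch} B.~Balle, G.~Cherubin, and J.~Hayes, ``Reconstructing training data with informed adversaries,'' in \emph{IEEE Symposium on Security and Privacy}, 2022.
\bibitem{hayes} J.~Hayes, S.~Mahloujifar, and B.~Balle, ``Bounding training data reconstruction in DP-SGD,'' in \emph{NeurIPS}, 2023.
\bibitem{kaissis} G.~Kaissis, J.~Hayes, A.~Ziller, and D.~Rueckert, ``Bounding data reconstruction attacks with the hypothesis testing interpretation of differential privacy,'' arXiv:2307.03928, 2023.
\bibitem{kulynych} B.~Kulynych et al., ``Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy,'' in \emph{NeurIPS}, 2025.
\bibitem{che} X.~Che, D.~Xu, and S.~Yuan, ``Memorization is not extraction: Tight differential-privacy bounds and audit blind spots,'' arXiv:2608.27782, 2026.
\bibitem{mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{CSF}, 2017.
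\bibitem{bun} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{cairney} M.~Cairney-Leeming, S.~Bombari, and M.~Mondelli, ``A sharp transition in data reconstruction under differential privacy,'' arXiv:2609.37344, 2026.
\bibitem{guo} C.~Guo, A.~Sablayrolles, and M.~Sanjabi, ``Analyzing privacy leakage in machine learning via multiple hypothesis testing: A lesson from Fano,'' in \emph{ICML}, 2023.
\bibitem{bourne} H.~Bourne and R.~F. Allison, ``From pixels to privacy-sensitive features: An information-theoretic framework for reconstruction bounds,'' arXiv:2610.13768, 2026.
\bibitem{dong} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{palomar} D.~P. Palomar and S.~Verd\'u, ``Lautum information,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{esposito} A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, 2021.
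\bibitem{polyanskiy} Y.~Polyanskiy and S.~Verd\'u, ``Arimoto channel coding converse and R\'enyi divergence,'' in \emph{Allerton Conference}, 2010.
\bibitem{karlin} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem{rappor} \'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{CCS}, 2014.
\bibitem{dueck} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{elkaroui} N.~El~Karoui, M.~Jeanblanc-Picqu\'e, and S.~E. Shreve, ``Robustness of the Black and Scholes formula,'' \emph{Mathematical Finance}, 1998.
\bibitem{fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci.}, 1953.
\bibitem{uspensky} J.~V. Uspensky, \emph{Introduction to Mathematical Probability}. McGraw-Hill, 1937.
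\bibitem{rogers} C.~A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, 1963.
\end{thebibliography}

\appendix[Proofs]

\subsection{Splitting the Budget of One Step}

Let $P,Q$ be equivalent and $w=dP/dQ$. Let $\omega$ be the measure on $\mathbb{R}$ with density $\E_Q(w-e^u)_+$ for $u\ge0$ and $\E_Q(e^u-w)_+$ for $u<0$. Since $\E_Qw=1$, Taylor's formula and Tonelli's theorem give
\begin{equation}\label{eq:taylor}
\E_Qf(w)-f(1)=\int f''(e^u)\,e^u\,\omega(du)
\end{equation}
for every convex $C^2$ function $f$ on $(0,\infty)$. Define $h_b=\int e^{(b-1)u}\omega(du)$. By \eqref{eq:taylor},
\[
h_b=\frac{m_b-1}{b(b-1)}\quad(b\ne0,1),\qquad h_1=\KL(P\|Q).
\]
When the pair $(P,Q)$ is random, write $H_b=\E h_b$.

\begin{lemma}\label{lem:split}
The function $b\mapsto H_b$ is log-convex, and for $b>1$,
\[
2H_{1/2}\le H_b+H_{1-b}\le\frac{\E[m_bm_{1-b}]-1}{b(b-1)} .
\]
\end{lemma}
\begin{proof}
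Log-convexity is H\"older's inequality. The first inequality follows from $2e^{-u/2}\le e^{(b-1)u}+e^{-bu}$. For the second, Jensen's inequality gives $m_b,m_{1-b}\ge1$, so $(m_b-1)+(m_{1-b}-1)\le m_bm_{1-b}-1$.
\end{proof}

Fix $D_-$, a step and a history, and let $K_z$ be the law of that step when the target is $z$. These laws are equivalent, so they have positive, jointly measurable densities with respect to one of them. For any distribution $\mu$ on $\Zset$, put
\[
K_\mu=\int K_z\,\mu(dz),\qquad w(z,y)=\frac{dK_z}{dK_\mu}(y).
\]
The \emph{posterior pair} is the random pair $(w(\cdot,y)\mu,\ \mu)$ with $y\sim K_\mu$. For this pair, $m_b=\int w(z,y)^b\mu(dz)$ and $H_1=\int\KL(K_z\|K_\mu)\,\mu(dz)$.

\begin{lemma}\label{lem:step}
If the step is $(b,\epsilon)$-RDP, its posterior pair satisfies $\E[m_bm_{1-b}]\le e^{(b-1)\epsilon}$ for every $\mu$. Also, for every $z$, both $m_b(K_z,K_\mu)$ and $m_{1-b}(K_z,K_\mu)$ are at most $e^{(b-1)\epsilon}$.
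\end{lemma}
\begin{proof}
By Tonelli's theorem,
\[
\E[m_bm_{1-b}]=\iiint w(z,y)^bw(z',y)^{1-b}K_\mu(dy)\mu(dz)\mu(dz')
=\iint m_b(K_z,K_{z'})\,\mu(dz)\mu(dz').
\]
This gives the first claim. The second follows from joint convexity of $m_b$ and the identity $m_{1-b}(P,Q)=m_b(Q,P)$.
\end{proof}

\subsection{Upper Bounds from R\'enyi Moments}

Condition on the independent randomness of the post-processing and the attack, so that the guess is a function of $Y$. Suppose a distribution $\mu_t$ is chosen measurably from each history. Let $\mathbb{Q}$ be the law of the transcript when step $t$ is drawn from $K_{\mu_t}$. With $w_t$ the corresponding density ratio, set
\[
W_t(z)=\prod_{j\le t}w_j(z,Y_j),\qquad W_0=1.
\]
Then $W_t$ is the density of the true law of $(Z,Y_{\le t})$ with respect to its law under $\pi\otimes\mathbb{Q}$. For each transcript, the set of targets on which the attack succeeds has $\pi$-measure at most $\kappa$.

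We will define $\mu_t$ by reweighting $\pi$. The normalizing constants are finite $\mathbb{Q}$-almost surely, and we take $\mu_t=\pi$ on the remaining histories.

\begin{lemma}\label{lem:chain}
Let $a>1$. Suppose the posterior pair of step $t$ satisfies $\E[m_a^{1/a}]\le A_t<\infty$ for every history and every $\mu$. Then every attack succeeds with probability at most $\kappa^{1-1/a}\prod_tA_t$.
\end{lemma}
\begin{proof}
Take $\mu_t\propto W_{t-1}^a\pi$. With norms in $L^a(\pi)$, we have $\|W_t\|=\|W_{t-1}\|\,m_a^{1/a}$. By induction, $\E_{\mathbb{Q}}\|W_t\|\le A_1\cdots A_t$. H\"older's inequality in $z$ bounds the success probability by $\kappa^{1-1/a}\E_{\mathbb{Q}}\|W_T\|$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $1<a\le\alpha$. For every equivalent pair with finite $m_\alpha$ and $m_{1-\alpha}$, there is a pair $(\Ber(p),\Ber(q))$ with $p,q\in(0,1)$ that has the same $m_\alpha$ and $m_{1-\alpha}$, and whose $m_a$ is at least as large.
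\end{lemma}
\begin{proof}
Let $w$ be the density ratio. If $w=1$ almost surely, take $p=q$. Otherwise $A=\E w^\alpha$ and $B=\E w^{1-\alpha}$ both exceed one.

For $0<x<1<y$, let $v$ be the mean-one variable with values $x$ and $y$. It is the density ratio of the Bernoulli pair with $q=(1-x)/(y-x)$ and $p=qy$. For fixed $x$, the moment $\E v^\alpha$ increases continuously and strictly from $1$ to $\infty$ with $y$. Hence $\E v^\alpha=A$ defines a continuous function $y(x)$.

Along this curve, $\E v^{1-\alpha}\le x^{1-\alpha}\to1$ as $x\to1$. Also $A\le y^{\alpha-1}$, so $\mathbb{P}[v=x]\ge1-1/y$ is bounded away from zero. Thus $\E v^{1-\alpha}\to\infty$ as $x\to0$. Some $x$ therefore gives $\E v^{1-\alpha}=B$. This finishes the case $a=\alpha$.

For $a<\alpha$ we use Descartes' rule of signs for real exponents. It says that a nonzero combination of powers has at most as many positive zeros, with multiplicity, as its coefficients have sign changes. A combination of four powers thus has at most three zeros. Hence there are unique $c_1,\dots,c_4$ such that
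\[
f(s)=c_1s^{1-\alpha}+c_2+c_3s+s^a+c_4s^\alpha
\]
and $f'$ vanish at both $x$ and $y$. By the same rule, these zeros are exactly double, there are no others, and the coefficients alternate in sign. So $c_4<0$ and $f\le0$ on $(0,\infty)$. The other four moments of $w$ and $v$ agree, whence
\[
\E w^a-\E v^a=\E f(w)-\E f(v)=\E f(w)\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x\ge1$, let $\psi(x)$ be the supremum in \eqref{eq:r} with $x$ in place of $e^{(\alpha-1)\epsilon}$. It is finite by Proposition~\ref{prop:closed}, nondecreasing, and concave because random pairs can be mixed. By Lemmas~\ref{lem:step} and~\ref{lem:two}, any posterior pair of step $t$ satisfies $m_a^{1/a}\le\psi(m_\alpha m_{1-\alpha})$ almost surely. Jensen's inequality and Lemma~\ref{lem:step} give
\[
\E[m_a^{1/a}]\le\psi\big(e^{(\alpha-1)\epsilon_t}\big)=\exp\Big(\frac{a-1}{a}\,r_a(\alpha,\epsilon_t)\Big).
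\]
Now apply Lemma~\ref{lem:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Take a random pair that is feasible in \eqref{eq:r}. Then $1\le\E[m_a^{1/a}]\le(\E m_a)^{1/a}$. Since $m_a\le m_\alpha^{(a-1)/(\alpha-1)}$ and $m_{1-\alpha}\ge1$, Jensen's inequality gives $\E m_a\le e^{(a-1)\epsilon}$. This proves $0\le r_a\le\epsilon$.

Next, $a=\tau(1-\alpha)+(1-\tau)\alpha$. Lemma~\ref{lem:split} and the weighted AM--GM inequality give
\[
H_a\le H_{1-\alpha}^\tau H_\alpha^{1-\tau}
\le\tau^\tau(1-\tau)^{1-\tau}(H_{1-\alpha}+H_\alpha)
\le\tau^\tau(1-\tau)^{1-\tau}\,\frac{e^{(\alpha-1)\epsilon}-1}{\alpha(\alpha-1)} .
\]
Substitute this into $\E m_a=1+a(a-1)H_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
For any posterior pair of step $t$, Lemmas~\ref{lem:split} and~\ref{lem:step} give
\[
2H_{1/2}\le H_b+H_{1-b}\le\frac{e^{b(b-1)\rho_t}-1}{b(b-1)}\qquad(b>1).
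\]
Letting $b\downarrow1$ shows $H_{1/2}\le\rho_t/2$. Define $\beta>1$ by $\beta(\beta-1)\rho_t=1$. Then $H_\beta\le(e-1)\rho_t$ and $\beta-\frac12\ge\rho_t^{-1/2}$. Log-convexity and $\log(2(e-1))<5/4$ yield, for $1\le a\le\beta$,
\begin{equation}\label{eq:half}
H_a\le\frac{\rho_t}{2}\big(2(e-1)\big)^{\frac{a-1/2}{\beta-1/2}}
\le\frac{\rho_t}{2}\,e^{\frac54(a-\frac12)\sqrt{\rho_t}}=:B_t .
\end{equation}
Hence $\E m_a\le e^{a(a-1)B_t}$ for $1<a\le\beta$. For $a>\beta$ we have $B_t\ge\rho_t$, and the same inequality follows from Lemma~\ref{lem:step}. Apply Lemma~\ref{lem:chain} with $A_t=e^{(a-1)B_t}$.
\end{proof}

\subsection{The Gaussian Limit}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\delta=\sqrt{\rho_*}$, so that $\delta\le\sqrt\rho$. We may assume $\delta\le1$. Below, $C$ denotes universal constants.

\emph{Step 1: a potential.} For $\lambda,s>0$ and $X\sim\cN(0,1)$, let
\[
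V_s(x)=\E\big(xe^{\sqrt sX-s/2}-\lambda\big)_+\ \ge\ (x-\lambda)_+ .
\]
Let $g_s$ be the density of $\cN(-s/2,s)$, and write $\xi=\log(x/\lambda)$. Differentiation gives
\begin{equation}\label{eq:V}
xV_s''(x)=g_s(\xi),\qquad \partial_sV_s(x)=\tfrac12\,x\,g_s(\xi).
\end{equation}
The function $\sqrt{g_s(\xi)}$ is a constant multiple of $s^{-1/4}e^{-\zeta^2/4}$, where $\zeta=(\xi+s/2)/\sqrt s$. We have $\partial_\xi\zeta=s^{-1/2}$ and $\partial_s\zeta=\frac1{2\sqrt s}-\frac{\zeta}{2s}$. Therefore, for $s\ge\delta^2$,
\begin{equation}\label{eq:lip}
|\partial_\xi\sqrt{g_s}|\le Cs^{-3/4},\qquad
|\partial_s\sqrt{g_s}|\le C(s^{-3/4}+s^{-5/4})\le Cs^{-3/4}/\delta .
\end{equation}

\emph{Step 2: a variance schedule.} Define
\[
v_t=\delta\sqrt\rho+\sum_{j>t}\rho_j,\qquad
\sigma_t=\delta\rho^{1/4}v_t^{-3/4},\qquad
\Delta_t=(1+\sigma_t)(1+\delta)\rho_t .
\]
Set $s_T=v_T$ and $s_{t-1}=s_t+\Delta_t$. Then $\sigma_t\le1$, $\Delta_t\le4\delta^2$ and $s_t\ge v_t\ge\delta^2$. Since $v_{t-1}\le2v_t$ and $v_0\le2\rho$,
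\begin{equation}\label{eq:sum}
\sum_t\rho_tv_t^{-3/4}\le2^{3/4}\int_0^{2\rho}v^{-3/4}\,dv=8\rho^{1/4}.
\end{equation}
It follows that $s_0\le\rho+\delta\rho+17\delta\sqrt\rho$, and so
\begin{equation}\label{eq:s0}
\sqrt{s_0}\le\sqrt\rho+C\delta(1+\sqrt\rho).
\end{equation}
For $s\in[s_t,s_{t-1}]$, \eqref{eq:lip} gives
\[
\sqrt{g_{s_t}(\xi+u)}\le\sqrt{g_s(\xi)}+Cv_t^{-3/4}(|u|+\delta).
\]
Square this using $(A+B)^2\le(1+\sigma_t)A^2+2B^2/\sigma_t$, and average over $s$. With $\bar g_t$ the average of $g_s$ on $[s_t,s_{t-1}]$, we obtain
\begin{equation}\label{eq:g}
g_{s_t}(\xi+u)\le(1+\sigma_t)\,\bar g_t(\xi)+C\sigma_t^{-1}v_t^{-3/2}(u^2+\delta^2).
\end{equation}

\emph{Step 3: one step of the mechanism.} Fix a history. Write $x=W_{t-1}(z)$ and $\xi=\log(x/\lambda)$, and choose
\[
\mu_t(dz)\propto x\,\bar g_t(\xi)\,\pi(dz).
\]
Let $\omega_z$ be the measure in \eqref{eq:taylor} for the pair $(K_z,K_{\mu_t})$. Its total mass is $\KL(K_z\|K_{\mu_t})$. By \eqref{eq:half} with $a=1$, and since $e^{5\delta/8}\le1+\delta$,
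\begin{equation}\label{eq:mass}
\int\omega_z(\mathbb{R})\,\mu_t(dz)=H_1\le(1+\delta)\rho_t/2 .
\end{equation}
Let $\beta$ be as in the previous proof. As $\rho_t\le1$, we have $\beta-1\ge1/(2\sqrt{\rho_t})$. Hence $1+u^2/\rho_t\le C(e^{(\beta-1)u}+e^{-\beta u})$. By the second part of Lemma~\ref{lem:step}, each of these exponentials has $\omega_z$-integral at most $(e-1)\rho_t$. So for every $z$,
\begin{equation}\label{eq:second}
\int(u^2+\delta^2)\,\omega_z(du)\le C\delta^2\rho_t .
\end{equation}
By \eqref{eq:taylor} and \eqref{eq:V},
\[
\E_{\mathbb{Q}}\big[V_{s_t}(W_t(z))\mid Y_{<t}\big]-V_{s_t}(x)=x\int g_{s_t}(\xi+u)\,\omega_z(du).
\]
By \eqref{eq:g}--\eqref{eq:second} and the choice of $\mu_t$, the $\pi$-integral of the right side is at most
\[
\frac{\Delta_t}{2}\int x\,\bar g_t(\xi)\,d\pi+C\delta\rho^{-1/4}\rho_tv_t^{-3/4}\int x\,d\pi .
\]
By \eqref{eq:V}, the first term equals $\int(V_{s_{t-1}}(x)-V_{s_t}(x))\,d\pi$. Take expectations under $\pi\otimes\mathbb{Q}$, where $\E W_{t-1}=1$, to get
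\[
\E V_{s_t}(W_t)\le\E V_{s_{t-1}}(W_{t-1})+C\delta\rho^{-1/4}\rho_tv_t^{-3/4}.
\]

\emph{Step 4: conclusion.} Summing and using \eqref{eq:sum} gives $\E(W_T-\lambda)_+\le V_{s_0}(1)+C\delta$. The success event has $(\pi\otimes\mathbb{Q})$-measure at most $\kappa$. Its true probability is therefore at most $\lambda\kappa+V_{s_0}(1)+C\delta$.

Take $\lambda=\exp(-\sqrt{s_0}\,\Phi^{-1}(\kappa)-s_0/2)$, which is allowed because $s_0$ does not depend on $\lambda$. Then $V_{s_0}(1)=G_{s_0}(\kappa)-\lambda\kappa$. The theorem follows from \eqref{eq:s0}, since $\Phi$ is Lipschitz.
\end{proof}

\subsection{Matching Constructions}

Let the target be an index $z\in\{1,\dots,N\}$. A \emph{unary step} draws a pair $(P,Q)$ from a fixed distribution on finitely many equivalent pairs. It publishes the pair and $N$ independent entries, with entry $z$ drawn from $P$ and all other entries from $Q$. It ignores the other records.

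Changing $z$ affects two entries. So the step is $(b,\epsilon)$-RDP whenever $\E[m_bm_{1-b}]\le e^{(b-1)\epsilon}$. In a composition of $T$ independent unary steps, we call the $T$ entries with a common index a \emph{column}.

\begin{lemma}\label{lem:unary}
Consider a randomized test that sees the published pairs and one column. Suppose it flags the target column with probability $\gamma$. Suppose also that, given any values of the pairs, it flags a non-target column with probability at most $\kappa$. Then there are reconstruction problems with baseline at most $\kappa$ on which attacks succeed with probability arbitrarily close to $\gamma$.
\end{lemma}
\begin{proof}
Let $\Zset$ consist of the subsets of $\{1,\dots,N\}$ of size at most $\kappa N$. Identify singletons with indices, and let the mechanism treat any other record as index $1$. Take $\pi$ uniform on singletons, $\ell(z,\hat z)=\mathbf{1}[z\not\subseteq\hat z]$ and $\eta=1/2$. The baseline is at most $\kappa$.

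The attack tests each column independently and keeps each flag with probability $1-\xi$. It outputs the set of kept indices if that set lies in $\Zset$, and the empty set otherwise. Given the pairs, the flags are independent. By Chebyshev's inequality, at most $\kappa N-1$ non-target indices are kept with probability $1-o(1)$ as $N\to\infty$. The success probability thus tends to $(1-\xi)\gamma$. Let $\xi\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Theorem~\ref{thm:main} shows that the lower limit is at least the right side. For the converse, fix a distribution $\nu$ on Bernoulli pairs $(P_j,Q_j)$ that is feasible in \eqref{eq:r}, and use it in every unary step.

For a joint distribution $\chi$ of an index $j$ and a bit $x$, let
\[
A(\chi)=\sum_{j,x}\chi(j,x)\log\frac{\chi(j,x)}{\nu(j)P_j(x)},\qquad
B(\chi)=\sum_{j,x}\chi(j,x)\log\frac{\chi(x\mid j)}{Q_j(x)} .
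\]
The \emph{type} of a column $(x_t)$ is the empirical distribution of $(j_t,x_t)_{t\le T}$, where $j_t$ indexes the published pair. Fix a possible type $\chi$. By the standard multinomial estimates, the target column has this type with probability $e^{-TA(\chi)-O(\log T)}$. Given the $j_t$, a non-target column has it with probability at most $e^{-TB(\chi)}$.

Flag columns of type $\chi$ with probability $\min\{1,e^{T(B(\chi)-c)}\}$. Lemma~\ref{lem:unary}, continuity of $A$ and $B$, and density of types give
\[
\limsup_{T\to\infty}-\frac1T\log\Gamma_T^{\alpha,\epsilon}(e^{-cT})
\le\min_\chi\max_{s\in[0,1]}\big[A(\chi)+s(c-B(\chi))\big].
\]

We use the following form of the minimax theorem \cite{fan}. An infimum over a convex set commutes with a maximum over $[0,1]$ if the function is convex in the first variable, and concave and continuous in the second.

Up to terms linear in $\chi$, the function $A-sB$ is minus the entropy of $j$, minus $1-s$ times the conditional entropy of $x$ given $j$. It is therefore convex, and we may minimize over $\chi$ first. Put $a=1/(1-s)$. For each $j$, Gibbs' inequality gives
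\[
\min_{U}\big[\KL(U\|P_j)-s\,\KL(U\|Q_j)\big]=-\tfrac1a\log m_a(P_j,Q_j).
\]
A second use of Gibbs' inequality, for the marginal of $j$, shows that the bound equals $\max_sF(\nu,s)$, where
\[
F(\nu,s)=sc-\log\E_\nu\big[m_a^{1/a}\big].
\]
At $s=1$, read $m_a^{1/a}$ as $\max_xP_j(x)/Q_j(x)$.

The function $F$ is convex in $\nu$ and continuous in $s$. It is concave in $s$, being a minimum of affine functions. The feasible $\nu$ form a convex set, so the upper limit is at most $\max_s\inf_\nu F(\nu,s)$. This infimum is $0$ at $s=0$, and it is $\frac{a-1}{a}(c-r_a)$ for $1<a\le\alpha$. The latter tends to $0$ as $a\downarrow1$.

It remains to show that the infimum is $-\infty$ for $a>\alpha$. Choose $k>0$ with $1+k^\alpha<e^{(\alpha-1)\epsilon}$. Take the single pair with $p=kq^{1-1/\alpha}$, and let $q\to0$. Then $m_\alpha\to1+k^\alpha$ and $m_{1-\alpha}\to1$, so the pair is eventually feasible. But $m_a^{1/a}\ge kq^{1/a-1/\alpha}\to\infty$.
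\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take unary steps with $P=\cN(\sqrt{\rho/T},1)$ and $Q=\cN(0,1)$. Then $m_bm_{1-b}=e^{b(b-1)\rho/T}$, so each step is $(\rho/T)$-zCDP. Thresholding the column sum at level $\kappa$ has power $G_\rho(\kappa)$. Lemma~\ref{lem:unary} and Theorem~\ref{thm:clt} give
\[
0\le\Gamma_T^\rho(\kappa)-G_\rho(\kappa)=O(T^{-1/2}).
\]

For the matching rate we use skewed bits. Let $c_0=-\Phi^{-1}(\kappa)-\sqrt\rho/2$, which is nonzero by assumption. The two solutions of $p_0(1-p_0)=1/6$ have skewness $k=\sqrt6(1-2p_0)=\pm\sqrt2$. Choose the one with $kc_0>0$. Put $h=T^{-1/2}$ and $\lambda=h\sqrt{6\rho}$. Obtain $p$ and $q$ by shifting the log-odds of $p_0$ by $\lambda/2$ and $-\lambda/2$.

\emph{Privacy.} For independent $X,X'\sim\Ber(p_0)$, let
\[
\Lambda(x)=\log\E e^{x(X-X')}=\log\frac{2+\cosh x}{3}.
\]
The pair $(\Ber(p),\Ber(q))$ satisfies $\log(m_bm_{1-b})=\Lambda((b-\frac12)\lambda)-\Lambda(\lambda/2)$. Comparing power series shows $3\sinh x\le x(2+\cosh x)$ for $x\ge0$, that is, $\Lambda'(x)\le x/3$. Hence for $b>1$,
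\[
\log(m_bm_{1-b})\le b(b-1)\lambda^2/6=b(b-1)\rho/T .
\]
The unary step is thus $(\rho/T)$-zCDP.

\emph{Power.} We use the Edgeworth expansion of the binomial law \cite[Ch.~VII]{uspensky}. For an integer $j$ and $x=(j+\frac12-Tu)/\sqrt{Tu(1-u)}$, it states that
\[
\mathbb{P}[\mathrm{Bin}(T,u)\le j]=\Phi(x)+\frac{(1-2u)(1-x^2)\Phi'(x)}{6\sqrt{Tu(1-u)}}+O(1/T),
\]
uniformly for bounded $x$ and for $u$ in compact subsets of $(0,1)$.

Flag a column if its sum exceeds $j$. Suppose $c=(j+\frac12-T\frac{p+q}2)/\sqrt{T/6}$ stays bounded. Taylor expansion gives $p-q=\lambda/6+O(h^3)$. It also shows that $6p(1-p)$ and $6q(1-q)$ equal $1\pm kh\sqrt\rho/2+O(h^2)$, respectively. Up to $O(h^2)$, the values of $x$ for $u=q$ and $u=p$ are then
\[
x_q=\Big(c+\frac{\sqrt\rho}2\Big)\Big(1+\frac{kh\sqrt\rho}4\Big),\qquad
x_p=\Big(c-\frac{\sqrt\rho}2\Big)\Big(1-\frac{kh\sqrt\rho}4\Big).
\]
Consequently,
\[
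\Phi^{-1}(\text{power})-\Phi^{-1}(\text{level})
=x_q-x_p-\frac{kh}6(x_q^2-x_p^2)+O(h^2)
=\sqrt\rho\Big(1+\frac{kch}6\Big)+O(h^2).
\]
The two consecutive thresholds whose levels bracket $\kappa$ have $c=c_0+O(h)$, and their levels differ by $O(h)$. Both tests therefore lie within $O(h^2)$ of the curve
\[
\kappa'\mapsto\Phi\big(\Phi^{-1}(\kappa')+\sqrt\rho\,(1+kc_0h/6)\big).
\]
This curve has bounded second derivative near $\kappa$. The mixture of the two tests with level exactly $\kappa$ thus also lies within $O(h^2)$ of it. Its power is $G_\rho(\kappa)+\Omega(h)$ because $kc_0>0$. Lemma~\ref{lem:unary} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
(1) The uniform prior has baseline $\eta^d$. For the Gaussian prior, fix a small $\xi>0$ and let $S=\{z:\|z\|^2\ge1-\xi\}$. The chi-squared tail bound gives $\pi(S^c)=e^{-\Omega(d)}$.

The Gaussian density decreases radially, so its value on the unit sphere is at most the reciprocal volume of the unit ball. On $S$ it is at most $e^{\xi d/2}$ times that value. Hence $\pi(\cdot\mid S)$ has baseline at most $\eta^de^{\xi d/2}/\pi(S)$.

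Choose $a>1$ and $\xi$ such that
\[
\frac{ac}2\,e^{\frac54(a-\frac12)\sqrt{\rho_0}}+\frac\xi2<\log(1/\eta).
\]
Apply Theorem~\ref{thm:zcdp} to the uniform prior or to $\pi(\cdot\mid S)$. In the Gaussian case, add $\pi(S^c)$.

(2) Choose $\xi>0$ with $c>2\log((1+\xi)/\eta)$. Both priors give mass $1-o(1)$ to the ball of radius $1+\xi$. By \cite{rogers}, this ball can be covered by $N\le((1+\xi)/\eta)^de^{o(d)}$ balls of radius $\eta$. Let $J(z)$ index the first one containing $z$, with $J(z)=1$ if there is none.

Step $t$ releases $Y_t=\sqrt{\rho_t}\,e_{J(z)}+\cN(0,I_N)$, where $e_j$ is the $j$th basis vector. This step is $\rho_t$-zCDP. The adversary forms
\[
\sum_t\sqrt{\rho_t/\rho}\;Y_t\sim\cN(\sqrt\rho\,e_{J(z)},I_N)
\]
and outputs the center indexed by the largest coordinate. Since $\sqrt\rho-\sqrt{2\log N}=\Omega(\sqrt d)$, a union bound shows that this index is $J(z)$ with probability $1-o(1)$.
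\end{proof}

\end{document}
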